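# The Price of Removing Run-Time Checks in a Core Gradual Verifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradual verifier proves what it can and checks the rest at run time. We ask what it costs to remove the checks when both the specifications and the code may be rewritten. We answer this for $\mathrm{GVL_{C0}}$, the core calculus of Gradual C0, which has recursive predicates but no arrays or quantifiers. For the on-line task of applying a stored permutation to batches of $n$ opaque tokens, the optimal worst-case time per batch with at most $C\le n$ ownership tests is $\Theta(n+(n-C)\log n)$. Full static verification therefore costs a logarithmic factor. This remains so if every valid entailment is available as an erased lemma, provided that predicate bodies read only cells they claim themselves. Under the same proviso, and with $O(\log n)$-bit integers, an on-line task on plain integers gives a factor $\Omega(\log n/\log\log n)$. Conversely, a logarithmic slowdown always suffices to verify memory safety statically.

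## 1 Introduction

Verifiers based on implicit dynamic frames [Smans et al. 2012] require a permission for every heap access, and writing specifications that supply these permissions is laborious. Bader et al. [2018] proposed gradual verification, in which an unknown formula `?` stands for whatever has not been written yet and run-time checks cover the gap. Wise et al. [2020] extended the idea to recursive heap predicates. DiVincenzo et al. [2022] built Gradual C0, which omits the checks that it discharges statically. Zimmerman et al. [2024] formalized its core as $\mathrm{GVL_{C0}}$ and proved it sound, after repairing it with *exclusion frames*.

This work suggests that checks are temporary: with enough effort the last `?` disappears, and the program runs at full speed. A given program may of course resist verification. One would still hope that another program for the same task can be verified and is about as fast.

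This paper shows that the hope fails in $\mathrm{GVL_{C0}}$, and determines by how much. The reason is that a run-time check supplies information. A statically justified access uses one of boundedly many permissions held by the verifier, so it reveals a bounded number of bits about where data moves. A checked access can select any one of $n$ items. A program that gives up the check must spend about $\log n$ steps to make the same selection.

Our contributions are as follows.

- **A tight trade-off.** Permuting batches of $n$ opaque tokens on-line with $C\le n$ ownership tests per batch takes time $\Theta(n+(n-C)\log n)$ per batch. In particular, linear time needs $n-O(n/\log n)$ tests. The lower bound covers all $\mathrm{GVL_{C0}}$ programs and specifications (Theorems 1 and 2).
- **Independence from the prover.** For statically verified programs whose predicate bodies read only cells they claim themselves, the $\Omega(n\log n)$ bound survives the addition of arbitrary valid lemmas (Theorem 3).
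- **A separation without opaque data.** If such programs also use only $O(\log n)$-bit integers, they lose a factor $\Omega(\log n/\log\log n)$ on following paths in a graph on-line (Theorem 4).
- **A general upper bound.** Any $T$ steps can be simulated in $O(T\log T)$ steps by a program whose memory safety is verified statically (Theorem 5).

To our knowledge, these are the first lower bounds on the checks that remain in gradual verification. The permutation task and the idea of counting executions come from Pippenger [1997]; §6 explains the difference. Proofs are in the appendices, and logarithms are binary.

## 2 $\mathrm{GVL_{C0}}$ with input and output

We recall what we need from Zimmerman et al. [2024]. Where their presentations of a rule differ, we follow the version used in their soundness proof.

### 2.1 Definition

Programs have structs, recursive predicates, and recursive methods with contracts. The statements are `x = e`, `x.f = e`, `x = alloc(S)`, calls, conditionals, loops with invariants, `assert`, `fold`, `unfold`, `skip`, and sequences. Parameters are never assigned. Integers are unbounded, and references can be compared for equality. Formulas are

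$$\phi ::= e \mid \mathtt{acc}(e.f)\mid p(\bar e)\mid \phi*\phi\mid \mathtt{if}\ e\ \mathtt{then}\ \phi\ \mathtt{else}\ \phi,\qquad \tilde\phi::=\phi\mid\ ?*\phi .$$

Contracts, invariants and predicate bodies are *specifications*: they are imprecise (of the form $?*\phi$) or self-framed.

A *cell* is a pair $(\ell,f)$ of a reference and a field. The *atoms* of a formula are its occurrences of $\mathtt{acc}(e.f)$ and $p(\bar e)$. An atom is *active* in a state if it lies on the branches that the conditionals select. A predicate instance that holds has a finite *unrolling*, the tree obtained by repeatedly expanding active predicate atoms.

The *footprint* $\mathrm{fp}(\phi)$ is the set of cells read or claimed by $\phi$ and its unrollings. If a specification holds, its footprint is the least permission set under which it holds.

We add a base type `Tok` of *tokens*, which support only copying and equality. We also add `x = input()` and `output(x)`, for integers and tokens. Each takes one step and needs no permission, and the verifier gives an input a fresh symbolic value. An input token differs from every value seen before. Tokens model references to a client's objects.

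### 2.2 Representation

A dynamic state is a heap and a stack. Each frame has an environment, a remaining statement and a permission set. Every call and every loop iteration gets its own frame.

A symbolic state has a store, a path condition, an imprecision flag, and *chunks*. A chunk stands for one cell or one predicate instance. The chunks are divided between a precise heap and an optimistic heap, the latter being empty in precise states. A *valuation* maps symbolic values to concrete ones. The verifier uses three operations.

- **Evaluate.** A field read is matched with a chunk for that cell. Failing that, an imprecise state emits a check for the cell. Evaluation of program expressions other than loop conditions then records the cell as an optimistic chunk.
- **Consume.** Each active atom is matched with a chunk, which is removed, or is emitted as a check. Further chunks may be discarded, and none is added. An unmatched predicate atom in an imprecise state discards all chunks, as does an imprecise formula.
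- **Produce.** A chunk is added for each active atom.

Matching requires the path condition to imply that the receivers or arguments are equal. An obligation that can be neither proved nor assumed emits the unsatisfiable check $\bot$. There are also Boolean checks and separation checks.

### 2.3 Executing statements

In a *run*, every frame carries a symbolic state and a valuation. Before each step, a *guard* whose path condition is true supplies checks and an exclusion frame. The checks must pass. The step is then taken, withholding the excluded permissions from any new frame. The symbolic states are updated by continuing the guard's derivation, as in the preservation proof of Zimmerman et al.

After evaluating its expressions, a step acts as follows.

| Step | Consumes | Then adds |
|---|---|---|
| `x.f = e` | `acc(x.f)` | a chunk for the cell |
| `alloc` | nothing | chunks for the new cells |
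| `fold` | the predicate body | the instance |
| `unfold` | the instance | the predicate body |
| call | the precondition | the same, in the new frame |
| return | the postcondition | the same, in the caller |
| start of an iteration | the invariant | the same, in the new frame |
| end of an iteration | the invariant | the same, in the enclosing frame |
| loop exit | the invariant | the same, in the current frame |

Other steps change no chunks, except through evaluation. A suspended frame keeps the chunks left by its last consume.

A program is *statically verified* if it contains no `?` and, at every symbolic state that the verifier reaches, no evaluation or consume in a guard emits a check under a satisfiable path condition.

### 2.4 Correspondence and soundness

A frame *models* its symbolic state under its valuation if:

- its variables agree with the store, and the path condition is true;
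- each field chunk denotes an owned cell with the recorded content;
- each predicate chunk denotes an instance that holds under the frame's permissions;
- the chunks of the precise heap have disjoint footprints.

In particular, the frame owns the footprint of each of its chunks.

A state is *valid* if its frames have disjoint permissions, model symbolic states that the verifier derives for their program points, and are correctly linked. Linking means that a callee's parameters hold the actual arguments, and that a loop body agrees with the enclosing frame on unmodified variables. We use three results of Zimmerman et al. [2024, Theorems 1 and 3 and Appendix D].

**(S1)** Every state of a run is valid.

**(S2)** Suppose permissions $\alpha$ model a symbolic state. If an evaluation or consume from it ends with a true path condition and its checks pass, then symbolic results denote the concrete values. Moreover, a consumed specification $\phi$ holds, and $\alpha\setminus\mathrm{fp}(\phi)$ models what remains. Conversely, suppose $\phi$ holds under $\alpha$, and $\alpha\setminus\mathrm{fp}(\phi)$ models a symbolic state. Then $\phi$ can be produced with a true path condition, the new chunks denote its active atoms, and $\alpha$ models the result.

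**(S3)** If a valid state has a guard whose path condition is true and whose checks pass, then it takes a step to a valid state.

For suspended frames, (S1) depends on exclusion frames. Zimmerman et al. state (S3) through a judgement that also records reachability, but their proofs establish it for the underlying step relation from validity alone. We use it in this form.

### 2.5 Cost

A *segment* is a sequence of consecutive steps of a run. Its *time* is the number of steps plus the number of predicate bodies unrolled by its checks. Its *ownership tests* are its checks for single cells, together with the active `acc` atoms in those unrolled bodies.

Nothing else is charged. Boolean checks, separation checks and exclusion frames are free, and arithmetic has unit cost. These conventions only strengthen the lower bounds. The programs in our upper bounds perform only single-cell checks, and their exclusion frames are empty.

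### 2.6 Example

The task **Gather** begins with a setup. This gives $n$, a permutation $\pi$ of $\{1,\dots,n\}$, and a budget $b\in\{0,\dots,n\}$ that the program may ignore. Any number of *rounds* follow. In each round the program reads tokens $a_1,\dots,a_n$ and must output $a_{\pi(1)},\dots,a_{\pi(n)}$ before the next round's input arrives. A round extends from its first input to its last output.

The obvious solution builds a list in which the `src` field of node $j$ points to node $\pi(j)$. A round is then:

```
x = head;
while (x != null) invariant ? * true
  { t = input(); x.val = t; x = x.next; }
x = head;
while (x != null) invariant ? * true
  { t = x.src.val; output(t); x = x.next; }
```

This takes time $O(n)$. The running frame owns every allocated cell, so each ownership test amounts to a comparison with `null`. A list predicate accounts for every access except the last one in `x.src.val`. We show next that this access is a real obstacle.

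## 3 Trading checks for time

Within a segment, the *label* of a value is $i$ if it is the $i$-th token input during the segment, and $0$ otherwise. The *routing* of the segment is the sequence of labels that it outputs.

**Theorem 1 (Routings).** *For every program there is a constant $K$ with the following property. Over all its runs, the segments with at most $n$ token inputs, time at most $T$, and at most $C$ ownership tests have at most $K^T(n+1)^C$ different routings.*

The bound does not depend on the state in which a segment starts. That state may be arbitrarily large, and may contain pointers to exactly the right places.

**Theorem 2 (Trade-off).**

*(a) For every program that solves Gather there is $c>0$ such that, for every $n$ and all but a fraction $2^{-n}$ of the permutations, every round with $C\le n$ ownership tests takes time at least*
$$c\,\bigl(n+(n-C)\log n\bigr).$$

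*(b) There is a program that solves Gather with setup time $O(n^2)$ and then spends exactly $b$ ownership tests and time $O(n+(n-b)\log n)$ per round. A statically verified program achieves the case $b=0$.*

Part (a) applies to each round separately, so neither preprocessing nor amortization helps. It also shows that no choice of contracts, invariants, predicates, folds and unfolds verifies the program of §2.6 statically, since these change its time by only a constant factor.

## 4 Static verification with lemmas

One might blame Theorem 2 on a weak prover. In $\mathrm{GVL_{C0}}$ an inductive lemma, such as the one that joins two list segments, is a recursive method and consumes time. A verifier that erases lemmas can reorganize its view of an arbitrarily large heap at once. We now grant this power.

### 4.1 Definition

A *lemma* is a pair $(\phi,\psi)$ of precise specifications over parameters $\bar x$, such that every heap, permission set and environment satisfying $\phi$ also satisfies $\psi$. No proof of it is required. A program may declare finitely many lemmas. The statement `use L(ē)` consumes $\phi$ and produces $\psi$ at the given arguments. At run time it is a single step that does nothing.

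A predicate body is *locally framed* if, whenever it holds, each cell read by its own expressions is claimed by one of its own active `acc` atoms. The usual syntactic discipline, which allows a read only after an `acc` for it, ensures this. The semantic definition of self-framing is more liberal. It also admits $p(x)*x.f\mathtt{==}0$ when $p(x)$ contains the permission.

### 4.2 Lower bounds

**Theorem 3 (Lemmas do not help).** *Let $\Pi$ be statically verified, possibly with lemmas, and let its predicate bodies be locally framed. There is a constant $K$ such that its segments of time at most $T$ have at most $K^T$ routings. If $\Pi$ solves Gather, then for all but a fraction $2^{-n}$ of the permutations every round takes time $\Omega(n\log n)$.*

The proof turns soundness into a lower-bound tool. We pull a state apart along the unrollings of its predicates, destroying the aliasing that the specifications do not record. The resulting state has bounded treewidth and is still valid. By soundness the program is safe there too, so it cannot have relied on the destroyed aliasing.

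The same construction gives a separation without tokens. Fix a sufficiently large constant $d$. The task **Walk** begins with the adjacency lists of a $d$-regular graph on $n$ vertices, and one bit for each vertex. A *query* gives a start vertex and $L=\lceil\log n\rceil$ neighbour indices. The program must output the bits of the $L+1$ vertices on this walk before it receives the next query.

**Theorem 4 (Plain data).** *A gradual program with $O(\log n)$-bit integers handles the setup of Walk and $n$ queries with $O(n\log n)$ time and ownership tests.*

*Let $\Pi$ be a program as in Theorem 3 that solves Walk. Suppose that, on inputs with at most $n$ queries, it stores only $O(\log n)$-bit integers. Then for infinitely many $n$, some input with $n$ queries takes $\Pi$ time $\Omega(n\log^2 n/\log\log n)$.*

### 4.3 Upper bound

**Theorem 5 (Simulation).** *For every program $\Pi$ there is a statically verified program $\Pi'$, with locally framed predicate bodies and no lemmas, that reproduces the input and output of the first $T\ge2$ steps of any run of $\Pi$ in time $O(T\log T)$.*

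The specifications of $\Pi'$ express memory safety only, and do not include the functional contracts of $\Pi$. The factor is optimal. Gather with $n$ rounds takes time $O(n^2)$ with checks, and $\Omega(n^2\log n)$ without them.

## 5 Future work

We have not proved a trade-off for programs that combine erased lemmas with imprecision. A lemma can split a footprint according to unboundedly many comparisons, and an exclusion frame can expose the split to a single test. A common generalization of Theorems 1 and 3 would presumably have to charge for exclusion frames.

Our bounds do not cover arrays, fractional permissions, or quantified permissions [Müller et al. 2016]. Nor do they cover the unfolding expressions and pure functions of Torek et al. [2026]. Gather gives a test for such features: one that permits a linear-time static solution cannot be compiled into the core calculus with constant overhead.

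Finally, we do not know whether the factor $\log\log n$ in Theorem 4 can be removed.

## 6 Related work

The cost of gradual checking has been studied experimentally, by Takikawa et al. [2016] for types and by DiVincenzo et al. [2022] for verification. These studies vary the annotations of fixed programs. Our bounds range over all annotations and all programs for a task.

The closest lower bound is that of Pippenger [1997], who used an on-line permutation task to separate pure from impure Lisp by a logarithmic factor. Theorem 5 is the usual tree simulation of memory, which also underlies his upper bound. Hillerström et al. [2020] prove an asymptotic separation for effect handlers. Those results remove an operation from the language. Here every operation remains available, including mutation, sharing, cycles and pointer equality. The slowdown comes from the obligation to prove the accesses safe.

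Sharing is well known to be awkward for inductive predicates [Hobor and Villard 2013]. Iosif et al. [2013] prove that *established* recursive definitions have models of bounded treewidth, and observe that unconstrained pointer fields destroy this property. Our programs may have such fields and may build arbitrary graphs, so their theorem does not apply. Our free lift is a tree unravelling, related to the canonical models of Bozga et al. [2023]. The new step is to transfer a running verified program to that model and obtain time bounds from it.

The snapshots in Appendix B adapt those used in symbolic execution [Schwerhoff 2016]. The proof of Theorem 4 uses cell sampling [Panigrahy et al. 2010; Larsen 2012].

## 7 Conclusion

In $\mathrm{GVL_{C0}}$, some run-time checks cannot be removed without making the program asymptotically slower. For Gather, each test removed beyond the first $O(n/\log n)$ costs $\Theta(\log n)$ steps. With locally framed predicates, even arbitrary valid lemmas leave the cost of full static verification unchanged. An imprecise specification can therefore be the right final form of a program.

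# Appendices

All constants may depend on the program.

## A Cross-cutting lemmas

**Lemma 1 (Safety).** *In a statically verified program, possibly with lemmas, every valid non-final state steps to a valid state.*

*Proof.* All symbolic states are precise. Evaluation and consume then extend the path condition only by branch conditions. Following the branches that are true under the valuation gives derivations with true path conditions. These path conditions are satisfiable, so the derivations emit no checks.

The guard of a loop also produces the invariant before it evaluates the condition. The invariant has just been consumed without checks, so by (S2) it holds and can be produced with a true path condition. Thus (S3) applies to every statement other than `use`.

For a lemma $(\phi,\psi)$, (S2) shows that $\phi$ holds and that $\alpha\setminus\mathrm{fp}(\phi)$ models the remaining symbolic state. Since $\phi$ holds under $\mathrm{fp}(\phi)$, so does $\psi$. Hence $\mathrm{fp}(\psi)\subseteq\mathrm{fp}(\phi)$, and $\alpha\setminus\mathrm{fp}(\psi)$ also models the remaining state. By (S2), producing $\psi$ gives a state modelled by $\alpha$. Nothing else changes. ∎

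In particular, (S1) extends to these programs.

**Lemma 2 (Bounded frames).** *The number of chunks of a frame in a run is bounded by a constant.*

*Proof.* Each step adds boundedly many chunks. A frame executes each of its statements at most once, except for loop headers, because loop bodies have their own frames. It therefore suffices to show that the number of chunks left after consuming an invariant does not grow from one visit of the header to the next.

Between these two moments, the frame produces the invariant and consumes it again, in the same heap and environment. This adds no optimistic chunks. Each produced field chunk denotes a cell in the invariant's footprint, so by (S2) none remains.

If the invariant has $a$ active predicate atoms, produce adds at most $a$ predicate chunks. Consume either removes one for each atom or discards them all. ∎

**Lemma 3 (From routings to time).** *If a program solves Gather and satisfies the bound of Theorem 1, then it satisfies the conclusion of Theorem 2(a).*

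*Proof.* The routing of a round is $\pi$. Put $M=n!/(2^n(n+1))$. For each $C\in\{0,\dots,n\}$, at most $M$ permutations have a round with $C$ tests whose time $T$ satisfies $K^T(n+1)^C\le M$. Exclude these permutations, at most $n!/2^n$ in all.

We have $n!\ge((n+1)/e)^n$ and $n+1\le2^n$. For the remaining permutations, every round with $C\le n$ therefore satisfies
$$K^T>\frac{(n+1)^{n-C}}{(4e)^n}.$$
Since $T\ge n$, this gives $T\log(4eK)>(n-C)\log(n+1)$. Averaging the two lower bounds on $T$ proves the claim. ∎

## B Counting routings with checks

Fix a segment with at most $n$ token inputs. Let $A$ be the finite set of atoms in the program.

**Definition 1.** A *snapshot* is a function from words over $A$ to $\{0,\dots,n\}$.

- The snapshot of a value maps the empty word to the value's label and all other words to $0$. The snapshot of a cell is that of its content.
- Let a formula hold, and let $S_a$ be the snapshot of the cell or instance denoted by its active atom $a$. The snapshot of the formula is the *tuple* of the $S_a$. It maps $aw$ to $S_a(w)$ for active $a$, and all other words to $0$.
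- The snapshot of an instance is that of its body.

This is well defined because unrollings are finite. A snapshot is unaffected by writes outside the corresponding footprint. The *projection* $\partial_aS=(w\mapsto S(aw))$ recovers a component of a tuple.

The *slots* of a frame are its variables and chunks, numbered in any order. By Lemma 2 there are boundedly many, and by (S1) each has a snapshot. The *sources* of a step are:

- the snapshots of the slots of the top two frames before the step;
- the snapshots of the cells and instances that its guard checks;
- the zero snapshot;
- the snapshot of the token that it inputs, if any.

A step has boundedly many sources.

**Lemma 4 (One step).** *After a step, the snapshot of each slot in the at most two frames that it creates or updates is a source, a projection of a source, or a tuple of sources. All other frames keep their snapshots. The snapshot of an output is a source.*

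*Proof.* We begin with two observations.

First, the value of a program expression has a source as its snapshot. A nonzero label can come only from a variable or a field read. A field read is either checked or matched with a chunk, which by (S2) denotes the cell read. A chunk added during the evaluation denotes a checked cell.

Second, the snapshot of each active atom of a consumed formula is a source. The check $\bot$ cannot pass, so the atom is either checked or matched with a chunk denoting the same cell or instance.

We continue by cases on the step. Only the first two cases change the heap, so in the others all surviving chunks keep their snapshots.

**Case 1: field assignment.** The new chunk has the snapshot of the assigned value. By (S2), the other surviving chunks of the top frame have footprints that avoid the written cell. The top frame owns this cell, so by (S1) the chunks of suspended frames avoid it too. Their snapshots do not change.

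**Case 2: allocation.** The new chunks and the assigned variable have zero snapshots. The new cells lie in no earlier footprint.

**Case 3: fold.** The new chunk has the snapshot of the consumed body, which is a tuple of sources.

**Case 4: unfold.** The consumed instance has a source $S$ as its snapshot. The chunk produced for an atom $a$ has snapshot $\partial_aS$.

**Case 5: call, return, or a loop step.** One formula is consumed and then produced, in the same heap and with the same values of its free variables. Each produced chunk thus has the snapshot of the corresponding consumed atom. Variables receive the values of other variables or of argument expressions.

**Case 6: any other step.** At most one variable changes, and it receives an input or the value of an expression. New chunks arise only from evaluation. An output is the value of a variable. ∎

*Proof of Theorem 1.* Encode a segment by a string of symbols and a list of labels.

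For each step, write one symbol. It says whether a frame is pushed or popped, whether input or output occurs, and which kinds of permission are checked. It also says how each snapshot in Lemma 4 is formed from the sources. These symbols come from a finite alphabet that does not depend on $n$.

For each checked instance, traverse its unrolling in preorder. Write one symbol for each body, giving its predicate and its active atoms. For each ownership test, append the label in the tested cell to the list. Together these data determine the snapshots of all checked cells and instances.

At the start of the segment none of its tokens has been input. Hence *every slot of every frame has the zero snapshot*, whatever the shape of the heap. A decoder can start with an infinite stack of frames filled with zero snapshots. It applies the recorded operations and reads off the routing.

There are at most $T$ symbols and at most $C$ labels. After padding, there are at most $K^T(n+1)^C$ encodings. ∎

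Theorem 2(a) follows by Lemma 3.

## C Lower bounds with lemmas

Throughout this appendix, $\Pi$ is statically verified, may use lemmas, and has locally framed predicate bodies. Let $\Gamma$ be a state of a run, with heap $H$. Let $R$ be the finite set of non-null references occurring in $\Gamma$ or its valuations. We take later allocations to be fresh for all sets of references introduced below.

### C.1 Lifting a state

Form a tree $U$ as follows. Join the frames of $\Gamma$ in a path. To each frame, attach the unrolling of each of its predicate chunks.

A frame *claims* the cells denoted by its field chunks. An instance claims the cells denoted by its active `acc` atoms. There are no optimistic chunks, so by validity and the meaning of $*$, no cell is claimed twice.

The *bag* $B_u\subseteq R$ of a node $u$ consists of the references among:

- the receivers and contents of the cells that $u$ claims;
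- for a frame, the values of its variables and the arguments of its predicate chunks and of its pending call;
- for an instance, its arguments and the values of all subexpressions evaluated in its body.

By Lemma 2, bags have bounded size.

**Definition 2.** A *lift* consists of a set $R^*$, a map $h:R^*\to R$, and a map $\lambda_u:R\to R^*$ for each node $u$. We require that $h\circ\lambda_u$ is the identity, and that $\lambda_u$ and $\lambda_w$ agree on $B_u\cap B_w$ when $u$ and $w$ are adjacent. All these maps fix `null` and non-reference values.

A lift determines a *lifted state*, with the same statements and symbolic states as $\Gamma$.

- The environment and valuation of a frame $u$ are composed with $\lambda_u$.
- If $u$ claims $(\ell,f)$, then $(\lambda_u\ell,f)$ is a *lifted cell* and contains $\lambda_u H(\ell,f)$. All other cells contain default values.
- A frame owns exactly the lifted cells that come from itself or its attached unrollings.

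The map $h$ sends distinct lifted cells to distinct claimed cells, and each claimed cell has one claimant. Thus the lifted heap is well defined and the permission sets are disjoint.

**Lemma 5.** *Every lifted state is valid.*

*Proof.* Each $\lambda_u$ is injective, so it preserves the outcome of every comparison.

Consider an instance $u$. By local framing, its body reads only cells that $u$ claims. By induction on expressions, evaluation in the lifted heap with lifted arguments gives $\lambda_u$ of each original value. The same atoms are therefore active, and the Boolean conjuncts remain true.

The active `acc` atoms now denote the lifted cells of $u$. The arguments passed to a child $w$ lie in both bags, so $\lambda_u$ and $\lambda_w$ agree on them. By induction from the leaves, the lifted instance holds, and its footprint is the set of lifted cells of its subtree. The separating conjunctions hold because these sets are disjoint for different atoms.

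Now consider a frame $u$. The value of every symbolic expression is mapped by $\lambda_u$. Hence the path condition remains true, and the store and field chunks are modelled. The arguments of a predicate chunk lie in both $B_u$ and the bag of the root of its unrolling. The chunk is therefore modelled too, and all footprints are disjoint.

Finally, each linking condition equates two values in adjacent frames. Any reference involved lies in both bags, so the condition is preserved. ∎

The *free lift* takes $R^*$ to be $R\times U$, modulo the identifications $(\ell,u)\sim(\ell,w)$ for adjacent $u,w$ with $\ell\in B_u\cap B_w$. Here $\lambda_u\ell$ is the class of $(\ell,u)$, and $h$ maps this class to $\ell$. Any further quotient that identifies only elements with the same image under $h$ is again a lift.

**Definition 3.** The *state graph* $G$ of $\Gamma$ is read off the free lift. Its vertices are the frames, together with the references that occur as values of variables or as receivers or contents of lifted cells. It has labelled edges:

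- from each frame to the frame below it;
- from each frame to the non-null value of each reference variable;
- from $v$ to the content of the lifted cell $(v,f)$, when this is a non-null reference.

Its *root* is the top frame.

**Lemma 6.** *The graph $G$ has bounded out-degree and bounded treewidth. If $\Gamma$ is reached in time $N$, then $G$ has $O(N)$ vertices.*

*Proof.* A vertex has at most one edge for each variable or field, and at most one stack edge. There are $O(N)$ frames and claimed cells, which bounds the size.

For the treewidth, assign to each node $u$ of $U$ the vertices in $\lambda_u(B_u)$. If $u$ is a frame, add $u$ and the frame below it. Every vertex and every edge of $G$ lies in one of these bounded sets. A frame occurs at no more than two nodes, which are adjacent. A reference occurs at a connected set of nodes, by the definition of $\sim$. This is a tree decomposition. ∎

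### C.2 Replaying a segment

The program may discover aliasing by comparing references, so it need not behave in the free lift as it does in $\Gamma$. We repair the lift as execution proceeds.

The *replay* of a segment starting at $\Gamma$ executes the same code on the same inputs, starting from the free lifted state. It ignores permissions, specifications, and the statements `assert`, `fold`, `unfold` and `use`. It maintains an equivalence $\approx$ on references, initially equality.

- An allocation returns the same fresh reference as in the segment. The map $h$ fixes this reference, and its cells count as lifted cells.
- Two references compare equal exactly when their images under $h$ are equal. In that case their classes are merged.
- An access $v.f$ uses the lifted cell $(v',f)$ with $v'\approx v$. If there is none, the replay *fails*.

Equivalent references have the same image under $h$. Hence an access has at most one candidate cell.

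**Lemma 7 (Replay).** *The replay never fails, and $h$ maps it onto the segment.*

*Proof.* Until a failure, $h$ maps each value of the replay to the corresponding value of the segment. This follows by induction on operations, since distinct lifted cells have distinct images.

Suppose the first failure occurs at an access $v.f$, and consider $\approx$ at that moment. The quotient of the free lift by $\approx$ is a lift. By Lemma 5 its lifted state is valid. By Lemma 1, execution from that state on the same inputs never gets stuck.

We claim that, up to the failing access, this execution computes the classes of the replay's values. We argue by induction on operations.

- A comparison that the replay answered positively involves references that have been merged.
- A comparison answered negatively involves references with different images, and hence different classes.
- An earlier access reaches the same lifted cell in both executions, because $\approx$ only grows.
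- All other operations copy values, allocate, or compute on identical non-reference values.

Permissions and specifications can stop an execution, but they cannot otherwise affect its values. This proves the claim.

The execution therefore attempts to access field $f$ of the class of $v$. This is not a lifted cell. No frame owns it, because permissions are created only by allocation. Every access by program code requires ownership, so the execution is stuck. This is a contradiction. ∎

The replay *visits* the root and each frame of $\Gamma$ to which control returns. It also visits the initial values of the reference variables of these frames, and the initial reference contents of the lifted cells of $\Gamma$ that it accesses.

**Lemma 8.** *The replay of a segment of time $T\ge1$ visits $O(T)$ vertices of $G$. Each is reachable from the root along a directed path of visited vertices. The receiver of every accessed lifted cell of $\Gamma$ is visited.*

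*Proof.* Each step makes boundedly many accesses and resumes at most one frame, which gives the size bound.

By induction, every reference that the replay handles is newly allocated or already visited. Only handled references are merged. So if an access $v.f$ uses a lifted cell $(v',f)$ of $\Gamma$, then $v'$ is already visited. Each newly visited vertex other than the root is therefore the target of an edge from a visited vertex. ∎

### C.3 Tokens

We need a standard counting fact.

**Lemma 9.** *Fix $k$ and finite sets of labels. Up to isomorphism, there are $2^{O(m)}$ labelled directed graphs with at most $m$ vertices and treewidth less than $k$, where parallel edges have distinct labels.*

*Proof.* Take a rooted tree decomposition with at most $m$ nodes and bags of size at most $k$. Colour the vertices from the root downwards with $k$ colours, using distinct colours within each bag. There are $2^{O(m)}$ shapes for the tree.

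At each node, record which colours are present, which of them denote the same vertex as in the parent, and the labels and edges among them. This is bounded information per node, and it determines the graph. ∎

*Proof of Theorem 3.* Encode a segment of time at most $T$ by two objects.

The first is the subgraph of $G$ induced by the visited vertices, up to isomorphism. Its root is marked, and each reference $v$ is labelled with the fields $f$ for which $(v,f)$ is a lifted cell. By Lemmas 6, 8 and 9 there are $2^{O(T)}$ possibilities.

The second lists, for each step, its kind, the statement it executes or resumes, and the outcomes of the Boolean subexpressions it evaluates. There are again $2^{O(T)}$ possibilities.

From these objects a decoder reproduces the replay's handling of references and token labels. The recorded outcomes determine the control flow and all merges, so integer values are not needed. By Lemma 8, the subgraph determines the cell used by each access and every initial reference that is read. A missing edge there means `null`. All initial tokens have label $0$.

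By Lemma 7, the decoder obtains the routing. Thus there are at most $K^T$ routings. The claim about Gather follows from Lemma 3, since no tests occur. ∎

### C.4 Plain data

We use two standard facts about expanders [Hoory et al. 2006, in particular Theorem 3.6]. For a suitable constant $d$ and infinitely many $n$, there is a $d$-regular graph on $n$ vertices whose nontrivial normalized eigenvalues have absolute value at most $1/4$. In such a graph, a uniformly random walk of length $L$ stays within a given set of at most $n/2$ vertices with probability at most $(3/4)^L$. For $L=\lceil\log n\rceil$, this is at most $n^{-0.4}$.

*Proof of Theorem 4.* For the upper bound, allocate one node per vertex, with its bit and $d$ pointers. Index the nodes by a binary trie. The setup takes time $O(n\log n)$, and a query takes time $O(\log n)$. Place the code in a method, use heap-free loop conditions, and let all contracts and invariants be `? * true`. The running frame then owns all allocated cells. Each step makes $O(1)$ tests, and they pass.

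For the lower bound, fix one of the expanders above, with $n$ large. Put
$$t=\delta\log^2n/\log\log n$$
for a small constant $\delta>0$. Suppose that every input with this graph and $n$ queries takes time at most $nt$. We show how to compress every assignment $x\in\{0,1\}^n$ of bits to the vertices.

*Choosing a state.* Measure a query from the last output of the previous query, or from the last input of the setup. After fewer than $n$ queries, the program can reach a state $\Gamma$ from which every query takes time at most $t$. Otherwise we could choose $n$ successive queries that each take longer. By Lemma 6, the state graph $G$ of $\Gamma$ has $N=O(n\log^2n)$ vertices. Let $D\ge2$ bound its out-degree.

*Describing vertices.* Number the vertices of $G$, starting at the root. The *description* of a frame gives its number, its program point, its variables, and the number of the frame below. The description of a reference $v$ gives its number, an identifier for $h(v)$, and its lifted cells with their contents.

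Each description has $O(\log n)$ bits. By Lemmas 7 and 8, the descriptions of the vertices that a query visits suffice to replay it and obtain its answer.

*Splitting the graph.* There is a set $S$ of $O(N/\sqrt n+1)$ vertices, containing the root, whose removal leaves weakly connected components of size at most $\sqrt n$. To find it, take a deepest node of the tree decomposition whose subtree contains more than $\sqrt n$ remaining vertices. Put its bag into $S$, set aside all vertices of that subtree, and repeat. Each repetition disposes of more than $\sqrt n$ vertices.

Let $r=\lfloor\frac14\log_D n\rfloor$. Let $Z$ be the set of vertices at directed distance less than $r$ from $S$. Then
$$|Z|\le|S|D^r=O(n^{3/4}\log^2n).$$

Suppose a query visits a vertex outside $Z$, and take a visited path to it from the root. After its last vertex in $S$, this path has at least $r$ distinct vertices, all in one component. The query visits $O(t)$ vertices in total. Its visited vertices outside $Z$ therefore lie in at most
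$$j=O(t/r)=O(\delta\log n/\log\log n)$$
components.

*Sampling.* Keep each component independently with probability $p=(\log n)^{-4}$. Call a query *resolved* if all its visited vertices lie in $Z$ or in kept components. Each query is resolved with probability at least $p^j$. For small enough $\delta$, this is at least $n^{-1/4}$.

The number of kept vertices has mean at most $pN=O(n/\log^2n)$ and variance at most $pN\sqrt n$. By Chebyshev's inequality, it exceeds its mean by $n/\log^2n$ with probability $O(\log^2n/\sqrt n)$, which is less than $n^{-1/3}$.

Hence some sample keeps $O(n/\log^2n)$ vertices and resolves a fraction at least $n^{-1/4}-n^{-1/3}>n^{-0.4}$ of the queries. By the expander bound, the set $W$ of graph vertices lying on resolved walks has more than $n/2$ elements.

*Compressing.* Write down the number of vertices in $Z$ and the sample, followed by their descriptions. This takes $o(n)$ bits. Append the bits of $x$ outside $W$.

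A decoder tries to replay every query, and abandons a query when it needs a missing description. It thereby finds $W$ and the bits of $x$ on $W$. It then reads the remaining bits. Thus every $x\in\{0,1\}^n$ is determined by at most $n/2+o(n)$ bits, which is impossible. ∎

## D Upper bounds

### D.1 Gather

*Proof of Theorem 2(b).* We use these declarations:

```
struct Node { Tok val; Node src; int key; Node next; }
predicate list(Node x) =
  acc(x.val) * acc(x.src) * acc(x.key) * acc(x.next) *
  (if x.next == null then true else list(x.next))
```

The program has a fixed number of list variables, initially `null`, and no methods. Loop conditions do not read the heap. Every loop invariant is $?*J$, where $J$ is the separating conjunction of `if A == null then true else list(A)` over all list variables `A`.

The heap is accessed only through the following macros. Here `A` and `B` are distinct list variables, and `f` is not `next`. Every macro except `push` is guarded by `if (A != null)`.

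```
push(A):    x = alloc(Node); x.next = A; fold list(x); A = x
move(A,B):  unfold list(A); x = A; A = x.next;
            x.next = B; fold list(x); B = x
get(A,f):   unfold list(A); y = A.f; fold list(A)
set(A,f):   unfold list(A); A.f = y; fold list(A)
peek(A):    unfold list(A); x = A.src; fold list(A); y = x.val
```

Between macros, the following holds on every satisfiable symbolic path. The precise heap has no field chunks, and each list variable either is null by the path condition or has its own `list` chunk. Thus $J$ can be consumed without checks, and producing $J$ restores the property.

Each macro exposes the fields of just one node. Consuming one of those fields uses the precise heap, and so preserves the other fields and all predicate chunks. Every access and fold is therefore justified statically, apart from the final read in `peek`.

That read occurs inside a loop, hence in an imprecise state. It emits exactly one test, since the preceding `unfold` empties the optimistic heap. All invariants are imprecise, so the exclusion frames are empty and the running frame owns every allocated cell. The test passes whenever `src` is non-null.

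A list can be traversed in order by moving its nodes to a spare list and back. The setup builds a list $M$ of $n$ nodes. It gives node $i$ the key $\pi^{-1}(i)$, and points its `src` field at node $\pi(i)$. Repeated traversals do this in time $O(n^2)$.

A round has three stages.

1. Traverse $M$, storing $a_i$ in node $i$. Whenever the key exceeds $b$, also push a node with the same token and key onto a list $Q$.
2. Traverse $M$ again. At each of the first $b$ nodes, apply `peek` and output the result. This yields $a_{\pi(1)},\dots,a_{\pi(b)}$.
3. Sort $Q$ by key with binary radix sort, and output its tokens while moving its nodes to a discard list. Each of the $O(\log n)$ passes distributes the nodes to two lists according to one bit. It then moves back the ones followed by the zeros, which makes the pass stable.

The round makes $b$ tests and takes time $O(n+(n-b)\log n)$. For the static program, treat $b$ as $0$, delete stage 2, and use $J$ as the invariant. The same argument shows that no checks arise. ∎

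### D.2 Simulation

*Proof of Theorem 5.* Represent `null` by $0$ and allocated references by $2,3,\dots$. Store the heap in a binary trie of type `Mem`. A trie node has children `lo` and `hi`, a counter field, and one field for each field of $\Pi$. Reference types are replaced by `int`.

The predicate `mem(t)` claims all fields of `t`. For each non-null child it also contains `mem` of that child. Its body is locally framed.

For each field `f`, we define methods `get_f(t,a)` and `set_f(t,a,v)`. Each has `mem(t)` as both precondition and postcondition, and proceeds as follows.

1. Unfold `mem(t)`.
2. If $a\le1$, read or write `t.f`.
3. Otherwise choose a child by the parity of $a$. If it is null, allocate a node, fold `mem` for it, and store it as that child. Recurse on the child with address $\lfloor a/2\rfloor$.
4. Fold `mem(t)`.

Every access is to a field just unfolded. A fresh node has null children, so it can be folded. The recursive call returns the instance that it consumed. These methods therefore verify statically.

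Now erase the specifications, assertions, folds and unfolds of $\Pi$. Allocate and fold a root `r` at the start, and pass it to every method. Use `mem(r)` for all contracts and invariants.

Replace field accesses by the methods above. Use temporaries and conditionals to preserve short-circuit evaluation, and recompute each loop condition at the end of the loop body. Replace allocation by incrementing a counter stored at address $1$. Unwritten trie fields have default values, as fresh objects require.

Every translated statement preserves `mem(r)`, so the result is statically verified. During $T$ steps of $\Pi$, all addresses are at most $T+1$. Each step is therefore simulated in time $O(\log T)$. ∎
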